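# Exact series solutions for the bandwidth in cross validation with Gaussian and Student kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the unbiased and smoothed cross-validation (CV) problems for Gaussian and Student kernels by explicit series. The coefficients need one pass over the pairs of observations, at a plug-in bandwidth that has the right order but need not be consistent. With probability approaching one, the sum of the series *equals* the global minimizer of the criterion. For unbiased CV, the density must be bounded and have a regularly varying squared bias, which allows jumps and kinks. Smoothed CV, taken with a given pilot, also needs two square-integrable derivatives and a kernel with four moments. One term gives asymptotic equivalence, and further terms reduce the error geometrically. For unbiased CV with normal data and a kernel with four moments, no function of the same statistics has a smaller geometric ratio. A second series solves for a full bandwidth matrix of bounded condition number, under the smoothness and moment conditions of smoothed CV. The results strengthen the main theorem of Abadir and Lubrano and correct an exponent in it.

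**Keywords:** Bandwidth Matrix; Conformal Mapping; Cross Validation; Kernel Density Estimation; Lagrange Inversion.

**JEL Classification:** C14.

## 1 Introduction

Let $x_1,\dots,x_n$ be independent draws from a density $f$ on $\mathbb R^d$. Given a kernel $K$ and a positive definite matrix $H$ with determinant $|H|$, the kernel estimator of $f$ is

$$\widehat f(x)=\frac1n\sum_{i=1}^nK_H(x-x_i),\qquad K_H(z)=|H|^{-1/2}K(H^{-1/2}z).$$

The bandwidth is called scalar when $H=h^2I$. For smooth $f$, the best $h$ has order $n^{-1/(d+4)}$, with a constant that depends on $f$.

Unbiased CV (UCV), due to Rudemo (1982) and Bowman (1984), minimizes an estimate of the integrated squared error. It is valid without smoothness (Stone, 1984), and van Es (1992) derived its behaviour under jumps and kinks. For smooth $f$, its relative fluctuations have order $n^{-d/(2d+8)}$ (Sain et al., 1994). The smoothed CV (SCV) of Hall et al. (1992) reduces them by means of a pilot bandwidth. Duong and Hazelton (2005) studied both criteria for full matrices. All these selectors require a numerical search.

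Explicit rules usually have another target, the deterministic optimal bandwidth. The formula of Hall et al. (1991) estimates it at the rate $n^{-1/2}$ for very smooth densities, and Kabgani and Lotfian (2026) obtain consistency with a weak second derivative. Such rules do not reproduce the fluctuations of CV. Hjort (2026) expresses an estimated risk through finitely many Hermite coefficients, but still minimizes it numerically. Newton steps approach an implicitly defined estimator quickly from a consistent start (Robinson, 1988), at the price of a new pass over the data for each step.

The closest work is Abadir and Lubrano (2023), henceforth AL, whose working-paper numbering we use. Their Theorem 2 gives non-iterative formulae for scalar UCV and SCV bandwidths with Student kernels. It asserts that the ratio to the CV solution tends to one for any plug-in of the right order. It gives no rate, and covers neither the Gaussian kernel nor optimization over full matrices. We show in Proposition 1 that its UCV formula, for $\nu>4$ degrees of freedom and smooth $f$, has the asserted limit only if the plug-in is already consistent.

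We keep AL's idea of evaluating all sums at one plug-in. Under the assumptions of Section 2, Theorem 1 replaces asymptotic equivalence by an exact series, and bounds the error of every truncation. Theorem 2 shows that, for UCV, the geometric ratio of this bound cannot be improved at the normal density. Theorem 3 treats full matrices. Proposition 2 shows that the first-order UCV formula even corrects a reference plug-in of the wrong order, provided the squared bias follows a power law. We know of no earlier exact explicit solution of these criteria, nor of a lower bound for such formulae. Our errors are always measured from the CV minimizer, so they concern how well CV is solved and leave its statistical properties unchanged. Proofs are in the Technical appendix.

## 2 Method for exact solution of bandwidths

Throughout, $K$ is the standard Gaussian or the spherical Student t($\nu$) density. Thus $K_H$ is a mixture of $\mathrm N(0,VH)$ densities, where

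$$(V,\kappa)=(1,1)\ \text{ for the Gaussian},\qquad (V,\kappa)=(\nu/\chi^2_\nu,\,2)\ \text{ for the Student}.$$

The constant $\kappa$ measures analyticity: $w\mapsto K_{e^{2w}I}$ extends holomorphically, as an integrable kernel, to the strip

$$\Sigma=\{w\in\mathbb C:|\operatorname{Im}w|<\kappa\pi/4\}.$$

Likewise $H\mapsto K_H$ extends to the set $\Omega$ of complex symmetric matrices with positive definite real part. We write $a_n\asymp_p b_n$ for $\log(a_n/b_n)=O_p(1)$, and w.p.a.1 for "with probability approaching one".

With $z_{ij}=x_j-x_i$, let $\Phi_n(A)=n^{-2}\sum_{i\ne j}K_A(z_{ij})+\delta n^{-1}K_A(0)$. Up to a term free of $H$, both criteria have the form

$$S(H)=\frac{a}{n|H|^{1/2}}+R(H),\qquad R(H)=\Phi_n(2H+2g^2I)-2\Phi_n(H+2g^2I).\tag{1}$$

UCV has $g=\delta=0$ and $a=2^{-d/2}K(0)$. SCV has $g>0$, $\delta\in\{0,1\}$ and $a=\int K^2$. For the Gaussian kernel these are the usual criteria, with $n$ in place of $n-1$. For the Student kernel they are those of AL's Sections C.1 and C.3, which retain the Gaussian convolution rule. Unlike AL, we hold $g$ at a given, possibly data-dependent, value.

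In the scalar case we write $S(h)$ and $R(h)$. The first-order condition is

$$T(h)=1,\qquad\text{where}\qquad T(h)=\frac{nh^{d+1}R'(h)}{ad}.\tag{2}$$

Let $\varphi$ be the characteristic function of $f$. Define a finite measure $\mu$ and a function $B$ by

$$\int k\,\mathrm d\mu=(2\pi)^{-d}\int \mathrm E\,k\big(t\sqrt{V/2}\big)\,|\varphi(t)|^2\mathrm dt,\qquad B(h)=\int\big(1-e^{-h^2\|t\|^2}\big)^2\mu(\mathrm dt).$$

For the Gaussian kernel, $B$ is the integrated squared bias.

**Assumption 1.** The density $f$ is bounded and, for some $\gamma\in(0,4]$ and every $\lambda>0$, $B(\lambda h)/B(h)\to\lambda^\gamma$ as $h\to0$.

**Assumption 2($k$).** The density $f$ is bounded and $\int\|t\|^{2k}\mathrm d\mu<\infty$. The latter means that $f$ has $k$ square-integrable derivatives and, for the Student kernel, that $\nu>2k$.

Assumption 2(2) implies Assumption 1 with $\gamma=4$. Put $\beta=d+\gamma$, and let $b=b_n\to0$ solve

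$$nb^dB(b)=ad/\gamma .$$

Our formulae use neither $b$ nor $\gamma$. For UCV we always impose Assumption 1. For SCV we always impose Assumption 2(2) and $g\asymp_p g_n$, where $g_n\to0$ is deterministic and $g_n/b\to\infty$. AL's order $g_n=n^{-1/(d+6)}$ qualifies. Set

$$r_n=b^{d/2}+b^2\ \text{ for UCV},\qquad r_n=b^{d/2}+g_n^2+(b/g_n)^{d+4}\ \text{ for SCV}.$$

On symmetric matrices, let $\langle A,A'\rangle=\operatorname{tr}(AA')$. Under Assumption 2(2), the identity $\frac12\langle A,QA\rangle=\int(t^\top At)^2\mathrm d\mu$ defines a positive definite operator $Q$. Let $A_0$ be the minimizer, over positive definite $A$, of the strictly convex function

$$S_0(A)=\frac4d|A|^{-1/2}\int\|t\|^4\mathrm d\mu+\frac12\langle A,QA\rangle .$$

Fix any $\Lambda$ larger than the condition number of $A_0$. Let $\mathcal H$ be the set of positive definite matrices whose condition number is at most $\Lambda$.

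The method has two components. The first is that the criterion, rather than the kernel, separates into a power of the bandwidth and a constant, even for complex bandwidths.

**Lemma 1.** *(a) Uniformly on compact subsets of $\Sigma$, the quantity $e^{-\beta w}T(be^w)-1$ is $o_p(1)$, and it is $O_p(r_n)$ under Assumption 2(3). W.p.a.1, $S(h)$ has a unique minimizer $\widehat h$ on $(0,\infty)$, and $\widehat h/b\xrightarrow{p}1$.*

*(b) Under Assumption 2(2), there is a random $C_n$, free of $A$, such that $b^{-4}\{S(b^2A)+C_n\}\xrightarrow{p}S_0(A)$ uniformly on compact subsets of $\Omega$. W.p.a.1, $S$ has a unique minimizer $\widehat H$ on $\mathcal H$, and $b^{-2}\widehat H\xrightarrow{p}A_0$.*

The second component is a change of variable. The function $\tanh(w/\kappa)$ maps $\Sigma$ onto the unit disc, so a power series in this variable reaches every real $w$. Such conformal re-expansion is classical. Costin and Dunne (2022) proved that it is worst-case optimal for recovering a bounded analytic function from its Taylor polynomial. We apply it to the inverse of the random function $\log T$.

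## 3 Scalar setup and illustration of the first-order solution

### 3.1 UCV criterion

Let $\partial=h\,\mathrm d/\mathrm dh$ and $s_{ij}=\|z_{ij}\|^2/h^2$. The sums that we need, and their derivatives, are

$$\begin{aligned}
\text{Gaussian:}\quad&Y_q(h)=\sum_{i\ne j}s_{ij}^q\,e^{-s_{ij}/2},&&\partial Y_q=Y_{q+1}-2qY_q,\\
\text{Student:}\quad&Y_q(h)=\sum_{i\ne j}(1+s_{ij}/\nu)^{-q-(\nu+d)/2},&&\partial Y_q=(2q+\nu+d)(Y_q-Y_{q+1}).
\end{aligned}$$

The combinations $\bar Y_q(h)=Y_q(h\sqrt2)-2^{1+d/2}Y_q(h)$ obey the same recursions, and (1) gives

$$T=(nd)^{-1}(\partial-d)\bar Y_0.\tag{3}$$

Hence $T$ and its first $m$ derivatives at a plug-in $h_{\rm p}$ are linear in $\bar Y_0(h_{\rm p}),\dots,\bar Y_{m+1}(h_{\rm p})$. All of these are accumulated in one pass over the pairs. For SCV, the same sums are evaluated at the two scales in (1).

### 3.2 Limit of the fixed-exponent solution

For the Student kernel, $Y_q(h)=2h^{2q+\nu+d}y_n(q;h)$ in AL's notation. Substituting in (3) gives $T(h_{\rm p})=h_{\rm p}^{\nu+d}(\alpha_2+\alpha_3h_{\rm p}^2)/\alpha_1$, with the coefficients of their Theorem 2(a). Their solution is therefore

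$$\widehat h_{\rm a}=h_{\rm p}\,T(h_{\rm p})^{-1/(\nu+d)}.$$

**Proposition 1.** *For UCV with a Student kernel, under Assumption 2(2), $h_{\rm p}/b\xrightarrow{p}\lambda\in(0,\infty)$ implies $\widehat h_{\rm a}/\widehat h\xrightarrow{p}\lambda^{(\nu-4)/(\nu+d)}$.*

With $d=1$, $\nu=30$ and $\lambda=2$, the limit is about $1.79$. The reason is that $T$ grows like $h^\beta$ rather than $h^{\nu+d}$. Estimating the exponent from the same pass gives

$$\widehat h_1=h_{\rm p}\,T(h_{\rm p})^{-1/\ell_1},\qquad \ell_1=\partial T(h_{\rm p})/T(h_{\rm p}).\tag{4}$$

For Gaussian UCV, with all sums at $h_{\rm p}$, this is

$$\widehat h_1=h_{\rm p}\left(\frac{nd}{\bar Y_1-d\bar Y_0}\right)^{(\bar Y_1-d\bar Y_0)/(\bar Y_2-(d+2)\bar Y_1)}.$$

It is the first term of the exact solution.

## 4 General solution for UCV and SCV

### 4.1 Solution for scalar bandwidths

Expand $\log T(h_{\rm p}e^w)=\sum_{k\ge0}\ell_kw^k$, and put

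$$Y(w)=\sum_{k\ge1}\frac{\ell_k}{\ell_1}w^k,\qquad \widehat y=-\frac{\ell_0}{\ell_1},\qquad\widehat\zeta=\tanh(\widehat y/\kappa).$$

Writing $[w^j]$ for the coefficient of $w^j$, define

$$c_k=\frac1k[w^{k-1}]\left(\frac{w}{\tanh(Y(w)/\kappa)}\right)^k-\frac\kappa k1_{k\text{ odd}},\qquad
\widehat h_m=h_{\rm p}\exp\Big(\widehat y+\sum_{k=2}^mc_k\widehat\zeta^{\,k}\Big).\tag{5}$$

For example, $c_2=-\kappa^2\ell_2/\ell_1$ and $c_3=\kappa^3(2\ell_2^2/\ell_1^2-\ell_3/\ell_1)$. Thus $\widehat h_m$ is an elementary function of

$$\mathcal T_m=\big(T(h_{\rm p}),\partial T(h_{\rm p}),\dots,\partial^mT(h_{\rm p})\big).$$

Whenever one of our formulae is undefined, it is understood to return the plug-in.

**Theorem 1.** *Consider UCV or SCV under the standing assumptions of Section 2. Take any plug-in $h_{\rm p}\asymp_p b$, possibly data-dependent, and let*

$$\rho=\frac{|h_{\rm p}^{2/\kappa}-\widehat h^{2/\kappa}|}{h_{\rm p}^{2/\kappa}+\widehat h^{2/\kappa}}<1 .$$

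*(a) W.p.a.1, the series converges absolutely and*

$$\widehat h=h_{\rm p}\exp\Big(\widehat y+\sum_{k=2}^\infty c_k\widehat\zeta^{\,k}\Big).$$

*(b) For every $\varepsilon>0$ there are $\xi_n=o_p(1)$ such that, w.p.a.1,*

$$|\log(\widehat h_m/\widehat h)|\le\xi_n\{(1+\varepsilon)\rho\}^{m+1}\qquad\text{for all }m\ge1.$$

*Under Assumption 2(3), $\xi_n=O_p(r_n)$. For UCV this rate is $n^{-\min(d,4)/(2d+8)}$.*

In particular, $\widehat h_1/\widehat h\xrightarrow{p}1$. If $m/\log n\to\infty$, the error is smaller than every power of $1/n$. A plug-in that is 25% too large gives $\rho\approx0.22$ for the Gaussian kernel and $\rho\approx0.11$ for the Student kernel. Under Assumption 2(3), a second pass with plug-in $\widehat h_1$ has $\rho=O_p(r_n)$, so that its error is $O_p(r_n^{m+2})$ for fixed $m$.

### 4.2 Optimality of the solution

The lower bound of Costin and Dunne is a worst case over all analytic functions with given derivatives, and most of these are not CV criteria. The next bound holds in probability at a single density, even for formulae that know this density.

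**Theorem 2.** *Consider UCV with $h_{\rm p}=\lambda b$, where $0<\lambda\ne1$. Put $\rho_\lambda=|\lambda^{2/\kappa}-1|/(\lambda^{2/\kappa}+1)$ and fix $\varepsilon>0$.*

*(a) Let $f$ be standard normal, and let $K$ be Gaussian or Student with $\nu>4$. There is a constant $C$ such that, for all $m\ge0$, all $t>0$, and every sequence $\widetilde h$ of positive measurable functions of $\mathcal T_m$,*

$$\limsup_{n\to\infty}\Pr\left\{|\log(\widetilde h/\widehat h)|\le t\,n^{-d/(2d+8)}\Big(\frac{\rho_\lambda}{1+\varepsilon}\Big)^{m+1}\right\}\le Ct .$$

*(b) Let $q=\lceil d/4\rceil$ and let Assumption 2($q+2$) hold. There are functions $\widetilde h_m$ of $\mathcal T_m$ such that*

$$\sup_{m\ge q}\frac{|\log(\widetilde h_m/\widehat h)|}{\{(1+\varepsilon)\rho_\lambda\}^{m+1}}=O_p\big(n^{-d/(2d+8)}\big).$$

*For $d\le4$, one can take $\widetilde h_m=\widehat h_m$.*

So the ratio $\rho$ achieved by (5) for UCV is the best possible in every dimension, and its power of $n$ is the best possible for $d\le4$. For $d>4$, the version in (b) removes further bias terms. It needs a scalar root-finding step, but no further pass over the data.

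### 4.3 Solution for full bandwidth matrices

Let $H_{\rm p}$ be a positive definite plug-in, and let $\widehat Q$ be the Hessian of $R$ at $H_{\rm p}$. Define

$$F(H)=(2n/a)^{1/2}|H|^{1/4}\nabla S(H),\qquad \sigma^2=\langle F(H_{\rm p}),\widehat Q^{-1}F(H_{\rm p})\rangle,\qquad\zeta_*=\tanh(\pi\sigma/8).$$

Define $H_1,H_2,\dots$ by

$$H_k=-F'(H_{\rm p})^{-1}\Bigg\{1_{k\text{ odd}}\frac{8F(H_{\rm p})}{\pi k\sigma}+\sum_{j=2}^k\frac1{j!}\sum_{\substack{k_1+\dots+k_j=k\\k_1,\dots,k_j\ge1}}F^{(j)}(H_{\rm p})[H_{k_1},\dots,H_{k_j}]\Bigg\},\tag{6}$$

with all $H_k=0$ if $\sigma=0$. The data again enter only through derivatives of the criterion at the plug-in. Let $\widehat H_m=H_{\rm p}+\sum_{k=1}^mH_k\zeta_*^k$.

**Theorem 3.** *Consider UCV or SCV under Assumption 2(2), and let every eigenvalue of $H_{\rm p}$ be $\asymp_p b^2$. W.p.a.1, the minimizer of $S$ on $\mathcal H$ is*

$$\widehat H=H_{\rm p}+\sum_{k=1}^\infty H_k\zeta_*^k .$$

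*For every $\varepsilon>0$ there are $\xi_n=O_p(1)$ such that, w.p.a.1, $\|\widehat H_m-\widehat H\|\le b^2\xi_n\{(1+\varepsilon)\zeta_*\}^{m+1}$ for all $m$. Moreover $\sigma=O_p(1)$, so that $\widehat H^{-1}\widehat H_m\xrightarrow{p}I$ whenever $m=m_n\to\infty$.*

The series does not involve $\Lambda$. We make no optimality claim for its ratio.

### 4.4 Plug-ins

Under Assumption 2(2), a reference rule of order $n^{-1/(d+4)}$ is a valid plug-in. If $\gamma<4$, it is too large by a power of $n$. Formula (4) repairs this as well.

**Proposition 2.** *Consider UCV with bounded $f$ and $B(h)=ch^\gamma\{1+O(h^\alpha)\}$ as $h\to0$, for some $c,\alpha>0$ and $\gamma\in(0,4]$. If $h_{\rm p}\asymp_p n^{-1/(d+4)}$, then $\widehat h_1/\widehat h\xrightarrow{p}1$.*

A second pass, with plug-in $\widehat h_1$, then yields the exact solution of Theorem 1.

## 5 Gamma densities

We illustrate analytically, with a family often fitted to wages. Let $d=1$, let $K$ be Gaussian or Student with $\nu>4$, and let $f$ be the gamma density with shape $k\ge1$. Then

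$$B(h)=\frac1{2\pi}\int \mathrm E\big(1-e^{-Vh^2t^2/2}\big)^2(1+t^2)^{-k}\,\mathrm dt,$$

and the expectation is at most $C\min(1,h^4t^4)$.

If $k<5/2$, take $0<\alpha<\min(2,5-2k)$. Since $|(1+t^2)^{-k}-|t|^{-2k}|\le C|t|^{-2k-\alpha}$, rescaling $t$ gives $B(h)=ch^{2k-1}\{1+O(h^\alpha)\}$. If $k>5/2$, then $\int|t|^{4+\alpha}\mathrm d\mu<\infty$ for small $\alpha$, which gives $B(h)=ch^4\{1+O(h^\alpha)\}$.

The order of $\widehat h$ thus ranges from $n^{-1/2}$, for the exponential density, to $n^{-1/5}$. For every $k\ne5/2$, formula (4) started from Silverman's rule is asymptotically equivalent to $\widehat h$, without knowledge of $k$.

## References

Abadir, K. M. and Lubrano, M. (2023), 'Explicit solutions for the asymptotically-optimal bandwidth in cross validation', AMSE Working Paper 2023-36. Published version: *Biometrika* **111** (2024), 809–823.

Bowman, A. W. (1984), 'An alternative method of cross-validation for the smoothing of density estimates', *Biometrika* **71**, 353–360.

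Costin, O. and Dunne, G. V. (2022), 'Uniformization and constructive analytic continuation of Taylor series', *Communications in Mathematical Physics* **392**, 863–906; arXiv:2009.01962.

Duong, T. and Hazelton, M. L. (2005), 'Cross-validation bandwidth matrices for multivariate kernel density estimation', *Scandinavian Journal of Statistics* **32**, 485–506.

Hall, P., Marron, J. S. and Park, B. U. (1992), 'Smoothed cross-validation', *Probability Theory and Related Fields* **92**, 1–20.

Hall, P., Sheather, S. J., Jones, M. C. and Marron, J. S. (1991), 'On optimal data-based bandwidth selection in kernel density estimation', *Biometrika* **78**, 263–269.

Helton, J. W., Rashidi Far, R. and Speicher, R. (2007), 'Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints', *International Mathematics Research Notices*, rnm086.

Hjort, N. L. (2026), 'Towards semiparametric bandwidth selectors for kernel density estimators', report of 1999, arXiv:2602.13518.

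Kabgani, A. and Lotfian, E. (2026), 'Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation', arXiv:2605.20550.

Nualart, D. (2006), *The Malliavin Calculus and Related Topics*, 2nd edn, Springer, Berlin.

Robinson, P. M. (1988), 'The stochastic difference between econometric statistics', *Econometrica* **56**, 531–548.

Rudemo, M. (1982), 'Empirical choice of histograms and kernel density estimators', *Scandinavian Journal of Statistics* **9**, 65–78.

Sain, S., Baggerly, K. and Scott, D. (1994), 'Cross-validation of multivariate densities', *Journal of the American Statistical Association* **89**, 807–817.

Stone, C. (1984), 'An asymptotically optimal window selection rule for kernel density estimates', *Annals of Statistics* **12**, 1285–1297.

van Es, B. (1992), 'Asymptotics for least squares cross-validation bandwidths in nonsmooth cases', *Annals of Statistics* **20**, 1647–1657.

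# Technical appendix

Generic positive constants are denoted by $c$ and $C$. By tightness, it is enough to argue on events where quantities assumed to be $O_p(1)$ are bounded by a fixed $L$. We often use Cauchy's estimates to pass from locally uniform bounds on holomorphic functions to the same bounds on their derivatives.

## A Proof of Lemma 1

Let $\mathcal C$ be a compact subset of $\Omega$, or of $\{e^{2w}I:w\in\Sigma\}$ in the scalar case. For SCV, treat $g^2$ as a parameter in $g_n^2\mathcal G$, where $\mathcal G$ is a thin complex neighbourhood of $[1/L,L]$. All suprema below also run over real $g^2\in g_n^2[1/L,L]$, which covers random $g$. Put $G=2g^2I$ and

$$k_H=K_{2H+G}-2K_{H+G}+K_G,$$

where $K_0$ is the Dirac mass.

### A.1 Kernel bounds

Let $m_h(t)=\mathrm E(1-e^{-Vh^2\|t\|^2/2})^2\le1$, so that $B(h)=(2\pi)^{-d}\int m_h|\varphi|^2$. Denote the Fourier transform of $k_H$ by $\check k_H$. We claim that, for all $h>0$ and $H\in h^2\mathcal C$,

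$$\|K_{jH+G}\|_2^2\le Ch^{-d}\quad(j=1,2),\qquad|\check k_H(t)|\le Cm_h(t).\tag{7}$$

The first bound follows by scaling, because $(jH+G)/(h^2+|g|^2)$ stays in a compact subset of the domain when $\mathcal G$ is thin enough.

For the second, if $H\in\Omega$ then

$$\check k_H(t)=\mathrm E\{(1-e^{-u_1})^2e^{-u_2}\},\qquad u_1=Vt^\top Ht/2,\quad u_2=Vg^2\|t\|^2,\tag{8}$$

with $\operatorname{Re}u_1,\operatorname{Re}u_2\ge0$. Now use $|1-e^{-u_1}|\le\min(2,|u_1|)$, together with $\min(1,x)\le2(1-e^{-x})$ for $x\ge0$.

It remains to treat the Student kernel with $H=sI$ and $|\arg s|<\pi$. The density of $V$ is $p(v)=cv^{-\nu/2-1}e^{-\nu/(2v)}$. For $|\omega|<\pi/2$, the Fourier transform of $K_{s'I}$ equals

$$\int_0^\infty\exp\big(-ve^{-i\omega}s'\|t\|^2/2\big)\,p(ve^{-i\omega})e^{-i\omega}\,\mathrm dv .$$

This holds for $s'\ge0$ by Cauchy's theorem, and then for $\operatorname{Re}(e^{-i\omega}s')>0$ by analytic continuation. Take $\omega=\frac12\arg s$. Then (8) holds with $V$ integrated along the rotated ray, on which $\operatorname{Re}u_1,\operatorname{Re}u_2\ge0$. Also $|p(ve^{-i\omega})|=(\cos\omega)^{-\nu/2-1}p(v/\cos\omega)$, and $\cos\omega\ge c$ on $\mathcal C$. The same inequalities therefore prove (7).

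### A.2 Decomposition of the criterion

For an even kernel $k$, Hoeffding's decomposition is $n^{-2}\sum_{i\ne j}k(z_{ij})=\Pi(k)+\Theta(k)$, where

$$\Pi(k)=\Big(1-\frac1n\Big)\Big\{\frac2n\sum_i(k*f)(x_i)-\int f\,(k*f)\Big\}$$

and $\Theta(k)$ is centred and degenerate. The density of $z_{12}$ is at most $\|f\|_2^2$, so

$$\operatorname{var}\Pi(k)\le4n^{-1}\|f\|_\infty\|k*f\|_2^2,\qquad\mathrm E|\Theta(k)|^2\le2n^{-2}\|f\|_2^2\|k\|_2^2.\tag{9}$$

Let $C_n=\Pi(K_G)+\delta K_G(0)/n$, where terms multiplied by $\delta$ are absent for UCV. Then

$$R(H)+C_n=(1-1/n)B_g(H)+\delta k_H(0)/n+N(H),\tag{10}$$

where $B_g(H)=(2\pi)^{-d}\int\check k_H|\varphi|^2$ and $N(H)=\Pi(k_H)-\mathrm E\Pi(k_H)+\Theta(K_{2H+G}-2K_{H+G})$.

By (7) and $m_h^2\le m_h$, both $|B_g(H)|$ and $\|k_H*f\|_2^2$ are at most $CB(h)$ on $h^2\mathcal C$. The function $N$ is holomorphic in $(H/h^2,g^2/g_n^2)$. Its squared supremum is therefore bounded by a constant times the integral of $|N|^2$ over a slightly larger compact set. Applying (7) and (9) on that set gives

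$$\mathrm E\sup_{h^2\mathcal C}|N|^2\le\frac Cn\,\mathcal E(h),\qquad\text{where }\ \mathcal E(h)=B(h)+\frac1{nh^d}.\tag{11}$$

### A.3 Local limits

Divide (10) by $B(b)$ and take $H\in b^2\mathcal C$. Since $nB(b)\asymp b^{-d}$, (11) gives

$$\sup|N|/B(b)=O_p(b^{d/2}).\tag{12}$$

For SCV, $k_H(0)$ is a second difference of $K(0)|\cdot|^{-1/2}$ at $G$. It is $O(b^4g_n^{-d-4})$, so the diagonal term contributes $O((b/g_n)^{d+4})$.

For UCV and real $w$, Assumption 1 gives $B_0(b^2e^{2w}I)/B(b)\to e^{\gamma w}$. Under Assumption 2(2), dominated convergence gives $b^{-4}B_g(b^2A)\to\frac12\langle A,QA\rangle$ for real $A$, along every sequence $g\to0$. These holomorphic functions are locally bounded by (7), so Vitali's theorem extends both limits to complex compact sets. This proves the limit in (b), and shows that

$$M_n(w):=\{R(be^w)+C_n\}/B(b)\xrightarrow{p}e^{\gamma w}$$

locally uniformly on $\Sigma$.

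Under Assumption 2(3), insert in (8), rotated if necessary, the inequality

$$|(1-e^{-u_1})^2e^{-u_2}-u_1^2|\le|u_1|^3+|u_1|^2|u_2| .$$

The rotation does not change the integral of $u_1^2$. We obtain $M_n(w)-e^{4w}=O_p(r_n)$. Since $T(be^w)=\gamma^{-1}e^{dw}M_n'(w)$, the assertions about $T$ follow.

### A.4 The global minimizer

Let $H$ be real, either scalar or in $\mathcal H$, with smallest eigenvalue $h^2$. For SCV, $k_H(0)\ge0$ by the convexity of $|\cdot|^{-1/2}$.

Also $B_g(H)\ge cB(h)$. For $g=0$ this is monotonicity. For SCV with $g\le1$, the concavity of $1-e^{-x}$ gives

$$B_g(H)\ge\min(1,h^4)\int(1-e^{-\|t\|^2})^2e^{-2\|t\|^2}\mathrm d\mu,$$

whereas $B(h)\le C\min(1,h^4)$.

Next, $\sup_H|N(H)|/\mathcal E(h)=o_p(1)$. For $h\le1$, sum (11) over dyadic values of $h$. The second moment of the supremum is at most

$$C\sum_{h=2^{-j}\le1}\frac1{nB(h)+h^{-d}}\le Cb^d+\frac{C\log(1/b)}{nB(b)}\to0,$$

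where the sum was split at $h=b$.

For $h\ge1$, we have $\mathcal E(h)\ge B(1)$ and $N=(C_n-\mathrm EC_n)+(R-\mathrm ER)$. Repeat the argument for (11), using $\|K_G*f\|_2\le\|f\|_2$ for the first term and $\|k*f\|_2\le\|k\|_2$ for the second. The supremum of the first has second moment $O(1/n)$. That of the second has second moment $O(h^{-d}/n)$ on each dyadic block, and these bounds sum to $O(1/n)$.

Consequently, w.p.a.1, $S(H)+C_n\ge c\,\mathcal E(h)$ for all $H$, while $S(b^2I)+C_n\le CB(b)$. If $h\notin[b/L',L'b]$, then

$$\mathcal E(h)/B(b)\ge\min\{\gamma L'^d/d,\ L'^\gamma+o(1)\}.$$

So for a large fixed $L'$, the minimum exists and all minimizers have $h\in[b/L',L'b]$.

The limiting criteria are $(\gamma/d)e^{-dw}+e^{\gamma w}$ and $S_0(A)$. They have positive definite Hessians and interior minimizers $w=0$ and $A=A_0$. By A.3, the criteria and their Hessians converge uniformly on convex compact sets. This gives uniqueness and consistency. ∎

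## B Solution for scalar bandwidths

### B.1 Proof of Proposition 1

Lemma 1 gives $T(h_{\rm p})\xrightarrow{p}\lambda^{d+4}$ and $\widehat h/b\xrightarrow{p}1$. Hence $\widehat h_{\rm a}/\widehat h\xrightarrow{p}\lambda^{1-(d+4)/(\nu+d)}$. ∎

### B.2 Proof of Theorem 1

Work on the event $|\log(h_{\rm p}/b)|\le L$. Choose $\varrho<1$ larger than both $1/(1+\varepsilon)$ and $\tanh\{(L+2)/\kappa\}$. The set $\mathcal D=\{\kappa\operatorname{artanh}\zeta:|\zeta|\le\varrho\}$ is compact in $\Sigma$. Choose $\eta\in(0,1)$ so that its closed $3\eta$-neighbourhood is also in $\Sigma$.

By Lemma 1, w.p.a.1 the function $Y(w)=\{\log T(h_{\rm p}e^w)-\ell_0\}/\ell_1$ is holomorphic on this neighbourhood and satisfies

$$|Y(w)-w|+|Y'(w)-1|\le e_n<\eta .$$

Here $e_n=o_p(1)$, and $e_n=O_p(r_n)$ under Assumption 2(3).

For $y$ within $\eta$ of $\mathcal D$, Rouché's theorem gives exactly one root $W(y)$ of $Y(w)=y$ in the disc $|w-y|<\eta$. The root is simple, so $W$ is holomorphic. Moreover $W(0)=0$ and $|W(y)-y|\le e_n$. Therefore

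$$W(\kappa\operatorname{artanh}\zeta)-\kappa\operatorname{artanh}\zeta$$

is holomorphic and bounded by $e_n$ on $|\zeta|\le\varrho$. Its first term is the local inverse of $\tanh(Y/\kappa)$. By Lagrange's inversion formula, its Taylor coefficients are the $c_k$ of (5), with $c_1=0$. Cauchy's estimate gives $|c_k|\le e_n\varrho^{-k}$.

Let $\widehat w=\log(\widehat h/h_{\rm p})$. W.p.a.1, $|\widehat w|\le L+1$, and (2) gives $Y(\widehat w)=\widehat y$. Thus $|\widehat w-\widehat y|\le e_n$, so $|\widehat y|\le L+2$ and $\widehat w=W(\widehat y)$. As $|\widehat\zeta|/\varrho$ is bounded away from one, (a) follows, and

$$|\log(\widehat h_m/\widehat h)|\le\sum_{k>m}|c_k||\widehat\zeta|^k\le Ce_n(|\widehat\zeta|/\varrho)^{m+1}.$$

Finally, $|\widehat y|\le(1+e_n)|\widehat w|$ and $\rho=\tanh(|\widehat w|/\kappa)$. Concavity gives $|\widehat\zeta|\le(1+e_n)\rho$. Since $(1+e_n)/\varrho\le1+\varepsilon$ w.p.a.1, (b) follows. ∎

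### B.3 Proof of Proposition 2

Let $p_n=n^{-1/(d+4)}$, so that $b\asymp n^{-1/\beta}\le p_n$. Put

$$E_n(w)=\frac{R(p_ne^w)+C_n}{cp_n^\gamma}-e^{\gamma w}.$$

By (7), (10) and (11), $E_n=O_p(1)$ on compact subsets of $\Sigma$, and hence so are its derivatives. On real compact sets, (10) and (11) give $E_n=O_p(p_n^\alpha+b^{d/2})=O_p(n^{-3\epsilon})$ for some $\epsilon>0$. Finite differences with step $n^{-\epsilon}$ then show that $E_n'$ and $E_n''$ are $O_p(n^{-\epsilon})$ there.

Now

$$T(p_ne^w)=\frac{ncp_n^\beta}{ad}\,e^{dw}\{\gamma e^{\gamma w}+E_n'(w)\},\qquad\frac{nc\gamma b^\beta}{ad}\to1 .$$

Hence $\ell_0=\beta\log(h_{\rm p}/b)+o_p(1)$ and $\ell_1=\beta+O_p(n^{-\epsilon})$. As $\ell_0=O_p(\log n)$, we get $\log\widehat h_1=\log h_{\rm p}-\ell_0/\ell_1=\log b+o_p(1)$. Lemma 1 completes the proof. ∎

## C Optimality

For the lower bound, we construct a direction in the sample space along which $\mathcal T_m$ is constant but $\widehat h$ moves. We then integrate by parts along it, a standard device of the Malliavin calculus (Nualart, 2006). In C.1 and C.2, $f$ is standard normal, so $\beta=d+4$ and $nb^d\asymp b^{-4}$.

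Let $\mathcal K$ be the space of real, even $C^2$ functions $k$ with $\int k=0$ and

$$\|k\|_{\mathcal K}=\max_{|\alpha|\le2}\sup_z(1+\|z\|)^{d+3}|\partial^\alpha k(z)|<\infty .$$

Put $U_k=n^{-1}b^{-d/2}\sum_{i\ne j}k(z_{ij}/b)$. On the sample space $\mathbb R^{nd}$, let $D=b\nabla$ and $D^*v=b(x\cdot v-\operatorname{div}v)$. Gaussian integration by parts reads $\mathrm E(v\cdot DU)=\mathrm E(U\,D^*v)$.

Let $k_\circ=K_{2I}-2K_I$, $\tau(z)=-\operatorname{div}\{zk_\circ(z)\}/(ad)$ and $\tau_w(z)=\tau(e^{-w}z)$. For real $w$, the function $\tau_w$ and its derivatives in $w$ belong to $\mathcal K$, and (2) gives

$$b^{-d/2}T(be^w)=U_{\tau_w}.\tag{13}$$

### C.1 Lemmas for the lower bound

**Lemma 2.** *Uniformly for $k,l$ in bounded subsets of $\mathcal K$:*

*(i) $DU_k\cdot DU_l\to4\|f\|_2^2\int\nabla k\cdot\nabla l$ in $L^2$;*

*(ii) the operator norm of $D^2U_k$ tends to zero in $L^2$;*

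*(iii) $\mathrm E(D^*DU_k)^2\le C\|k\|_{\mathcal K}^2$, with $C$ independent of $k$.*

*Proof.* (i) We have $DU_k\cdot DU_l=4n^{-1}\sum_iA_i(k)\cdot A_i(l)$, where

$$A_i(k)=(nb^d)^{-1/2}\sum_{j\ne i}\nabla k\big((x_i-x_j)/b\big).$$

Given $x_i=x$, the summands are independent and uniformly bounded. Since $k$ is even with integral zero,

$$\mathrm E\nabla k\big((x-x_j)/b\big)=b^{d+1}\int k(z)\nabla f(x-bz)\,\mathrm dz=O(b^{d+3}).$$

So, uniformly in $x$, $A_i(k)$ has conditional mean $O(b)$ and a bounded conditional fourth moment, and

$$\mathrm E\{A_i(k)\cdot A_i(l)\mid x_i=x\}=f(x)\int\nabla k\cdot\nabla l+O(b).$$

This gives convergence of the mean.

For the variance, let $A_i'$ be $A_i$ without the term $j=n$, and let $a_i=(nb^d)^{-1/2}(1+\|z_{in}\|/b)^{-d-3}$. Deleting all terms that involve $x_n$ changes $DU_k\cdot DU_l$ by at most

$$\frac Cn\Big\{\|A_n(k)\|\|A_n(l)\|+\sum_{i<n}a_i\big(1+\|A_i'(k)\|+\|A_i'(l)\|\big)\Big\}.$$

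Given $(x_i,x_j,x_n)$, the second moments of $A_i'$ and $A_j'$ are bounded. Also $\mathrm E(\sum_i a_i)^2\le Cnb^d$. The change therefore has second moment $O(b^d/n)$, and the Efron–Stein inequality bounds the variance by $Cb^d$.

(ii) The operator norm is bounded by the largest block row sum, hence by

$$Cn^{-1}b^{-d/2}\max_i\sum_{j\ne i}(1+\|z_{ij}\|/b)^{-d-3}.$$

Given $x_i$, the inner sum has independent terms in $[0,1]$ and mean at most $Cnb^d$. The expectation of its exponential is thus at most $\exp(Cnb^d)$. The maximum has $L^2$ norm $O(nb^d+\log n)$, and the whole expression is $O(b^{d/2})$ in $L^2$.

(iii) Differentiation gives $D^*DU_k=U_{k^*}$ with $k^*=b^2z\cdot\nabla k-2\Delta k$, and this variable has mean zero. Moving the Laplacian onto $f$ shows that

$$\|k^*(\cdot/b)*f\|_2\le Cb^{d+2}\|k\|_{\mathcal K},\qquad\text{while}\qquad\|k^*(\cdot/b)\|_2^2\le Cb^d\|k\|_{\mathcal K}^2 .$$

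By (9), the variance is at most $C(nb^{d+4}+1)\|k\|_{\mathcal K}^2$. ∎

The next lemma realizes, by a kernel in $\mathcal K$, a damped power of the conformal map. Such powers are the extremal functions in Costin and Dunne's deterministic problem.

**Lemma 3.** *Let $\psi(w)=e^{-w^2}\tanh^{m+1}\{(w-\log\lambda)/\kappa\}$. There is $\eta\in\mathcal K$ such that $\int\nabla\eta\cdot\nabla\tau_w=\psi(w)$ for all real $w$, and $\|\eta\|_{\mathcal K}\le C(1+\varepsilon)^{m+1}$ with $C$ independent of $m$.*

*Proof.* For $0<\operatorname{Re}p<d+2$, radial integration gives

$$M(p):=\int\tau(z)\|z\|^{p-d}\mathrm dz=c\,(p-d)\big(2^{(p-d)/2}-2\big)\Gamma(p/2)\times\begin{cases}2^{p/2}&\text{(Gaussian)},\\ \nu^{p/2}\,\Gamma\big(\frac{\nu+d-p}2\big)&\text{(Student)}.\end{cases}$$

Continue $M$ meromorphically. Let $\widetilde\psi(p)=\int_{\mathbb R}\psi(w)e^{-pw}\mathrm dw$, which is entire, and put

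$$J(p)=\frac{\widetilde\psi(p)}{p(p-d+2)M(p)} .$$

In $\operatorname{Re}p<d+2$, the only possible poles of $J$ are simple ones at $d-2$ and $d$. Also $J(-2)=0$, because $\Gamma(p/2)$ has a pole there.

Choose $\theta\in(\kappa\pi/4,\kappa\pi/2)$ with $\tan(\theta/\kappa)=1+\varepsilon$. We have $|\tanh(x+iy)|\le\max(1,|\tan y|)$. Shifting the path of integration to $\operatorname{Im}w=\pm\theta$ therefore gives

$$|\widetilde\psi(p)|\le C(1+\varepsilon)^{m+1}e^{-\theta|\operatorname{Im}p|}\qquad(-5\le\operatorname{Re}p\le d+1).$$

By Stirling's formula, $1/M$ grows in this strip at most like a polynomial times $e^{\kappa\pi|\operatorname{Im}p|/4}$. Hence, away from its poles, $|J(p)|\le C(1+\varepsilon)^{m+1}e^{-c|\operatorname{Im}p|}$.

Define the real radial function

$$\eta(z)=-\frac1{2\pi i}\int_{\operatorname{Re}p=-2}J(p)\|z\|^{p-d+2}\,\mathrm dp .$$

For $\|z\|\ge1$, move the line to $\operatorname{Re}p=-5$. This gives the required bound on $\eta$ and its first two derivatives. For $\|z\|\le1$, move it to $\operatorname{Re}p=d+1$. The residues are a constant and a multiple of $\|z\|^2$, and the remaining integral has $j$-th derivatives of order $\|z\|^{3-j}$ for $j\le2$. All constants are at most $C(1+\varepsilon)^{m+1}$. By Fourier inversion in $\log\|z\|$, $\int\eta$ is a multiple of $J(-2)=0$. Thus $\eta\in\mathcal K$, with the stated norm.

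Since $\Delta\|z\|^{p-d+2}=p(p-d+2)\|z\|^{p-d}$, and $\widetilde\psi/M$ is holomorphic for $\operatorname{Re}p<d$,

$$-\Delta\eta(z)=\frac1{2\pi i}\int_{\operatorname{Re}p=d/2}\frac{\widetilde\psi(p)}{M(p)}\|z\|^{p-d}\,\mathrm dp .$$

Multiply by $\tau_w$ and integrate, using $\int\tau_w(z)\|z\|^{p-d}\mathrm dz=e^{pw}M(p)$. The result is $(2\pi i)^{-1}\int\widetilde\psi(p)e^{pw}\mathrm dp=\psi(w)$. ∎

### C.2 Proof of Theorem 2(a)

*Linearization.* By A.3, there are deterministic $w_n\to0$ with $\mathrm ET(be^{w_n})=1$. By (12), $Z=b^{-d/2}\{T(be^{w_n})-1\}$ is $O_p(1)$. The mean value theorem, applied to $T(\widehat h)=1$, gives

$$b^{-d/2}\{\log(\widehat h/b)-w_n\}=-Z/\beta+o_p(1).$$

Let $k_j$ be the $j$-th derivative of $\tau_w$ in $w$ at $\log\lambda$, and let $\mathbf U=(U_{k_0},\dots,U_{k_m})$. By (13), $\mathbf U=b^{-d/2}\mathcal T_m$. So there are measurable functions $\Psi_n$ with

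$$b^{-d/2}\log(\widetilde h/\widehat h)=\{Z-\Psi_n(\mathbf U)\}/\beta+o_p(1).\tag{14}$$

*The direction.* Let $\mathbf G=(DU_{k_i}\cdot DU_{k_j})_{i,j}$ and $\mathbf q=(DU_\eta\cdot DU_{k_j})_j$. The $k_j$ are linearly independent, because their radial transforms are $p^j\lambda^pM(p)$. By Lemma 2(i), $\mathbf G$ converges to a positive definite matrix $\mathbf G_\infty$. Also $\mathbf q\xrightarrow{p}0$, because $\psi$ vanishes to order $m+1$ at $\log\lambda$.

Take a smooth function $\chi(\mathbf G,\mathbf q)\in[0,1]$ that equals one near $(\mathbf G_\infty,0)$ and has compact support in the set where $\mathbf G$ is invertible. Put

$$v=\chi\,DU_\eta-\sum_{j=0}^m\chi_j\,DU_{k_j},\qquad\chi_j=\chi\cdot(\mathbf G^{-1}\mathbf q)_j .$$

Then $v\cdot DU_{k_j}=0$ identically, for every $j\le m$. The variables $\chi$ and $\chi_j$ are bounded, and tend in probability to $1$ and $0$. Lemma 2(i) and Lemma 3 give

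$$v\cdot DZ\to4\|f\|_2^2\,\psi(0)\quad\text{in }L^1,\qquad|\psi(0)|=\rho_\lambda^{m+1}.\tag{15}$$

Next, $D^*(\chi DU)=\chi D^*DU-D\chi\cdot DU$, and likewise for $\chi_j$. By the chain rule, the last term is bounded by a finite sum of products $C_m\|D^2U_k\|\,\|DU_l\|^2$, with $k,l\in\{\eta,k_0,\dots,k_m\}$. These tend to zero in $L^1$ by Lemma 2(i) and (ii). The terms $\chi_jD^*DU_{k_j}$ do so by (iii). Hence

$$\limsup_n\mathrm E|D^*v|\le C\|\eta\|_{\mathcal K}\le C(1+\varepsilon)^{m+1},\tag{16}$$

with $C$ independent of $m$.

*Integration by parts.* Let $\vartheta$ be smooth, with $|\vartheta|\le2t$ and $1_{[-t,t]}\le\vartheta'\le1$. For smooth, compactly supported $\Psi$ we have $v\cdot D\{\Psi(\mathbf U)\}=0$, so

$$\mathrm E\big[\vartheta'(Z-\Psi(\mathbf U))\,v\cdot DZ\big]=\mathrm E\big[\vartheta(Z-\Psi(\mathbf U))\,D^*v\big].$$

For fixed $n$, every measurable $\Psi$ is an almost-sure limit of such functions under the law of $\mathbf U$. The identity therefore holds for $\Psi_n$, by dominated convergence. With (15) and (16), it yields

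$$\limsup_n\Pr\{|Z-\Psi_n(\mathbf U)|\le t\}\le Ct\,\{(1+\varepsilon)/\rho_\lambda\}^{m+1}$$

for every $t>0$. The result follows from (14) and $b^{d/2}\asymp n^{-d/(2d+8)}$. ∎

### C.3 Proof of Theorem 2(b)

For $d\le4$, apply Theorem 1 with a smaller $\varepsilon$, noting that $\rho\xrightarrow{p}\rho_\lambda$.

In general, put $T_{\rm p}(w)=T(h_{\rm p}e^w)$, and let $\mathcal P$ be the span of $e^{(d+4+2j)w}$ for $0\le j<q$. On $\operatorname{Re}u_1\ge0$, the function $(1-e^{-u_1})^2$ differs from its Taylor polynomial of degree $q+1$ by at most $C|u_1|^{q+2}$. By (8), (10) and (12), $T_{\rm p}$ is thus an element of $\mathcal P$ plus $O_p(b^{2q}+b^{d/2})=O_p(b^{d/2})$, locally uniformly on $\Sigma$.

Let $P\in\mathcal P$ match the derivatives of $T_{\rm p}$ at zero of orders $0,\dots,q-1$. This is a fixed linear projection, given by a Vandermonde system. Hence $T_{\rm p}-P=O_p(b^{d/2})$ locally uniformly. Expand

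$$T_{\rm p}(w)-P(w)=\sum_{k\ge0}d_k\tanh^k(w/\kappa).$$

For each $\varrho<1$, Cauchy's estimate gives $\sup_k\varrho^k|d_k|=O_p(b^{d/2})$.

Let $\widetilde T_m$ be $P$ plus the terms with $k\le m$. It is determined by $\mathcal T_m$. Uniformly in $m$, the difference $\widetilde T_m-T_{\rm p}$ and its derivative are $o_p(1)$ on real compact sets. So w.p.a.1, for all $m\ge q$, $\widetilde T_m'\ge c$ on $[\widehat y-1,\widehat y+1]$, and $\widetilde T_m=1$ has a unique root $\widetilde w_m$ there. Put $\widetilde h_m=h_{\rm p}e^{\widetilde w_m}$. With $\widehat w$ as in B.2,

$$|\widetilde w_m-\widehat w|\le C|\widetilde T_m(\widehat w)-T_{\rm p}(\widehat w)|\le C\sum_{k>m}|d_k|\rho^k .$$

Taking $\varrho>\max\{\rho_\lambda,1/(1+\varepsilon)\}$ completes the proof. ∎

## D Solution for bandwidth matrices

### D.1 The limiting equation

Put $\|Z\|_*^2=\langle Z,Q^{-1}Z\rangle$ for real symmetric $Z$. Let $\mathcal Z$ be the convex set of complex symmetric $Z$ with $\|\operatorname{Im}Z\|_*<2$. Helton et al. (2007) solve a related quadratic matrix equation on a half-plane. We need instead this neighbourhood of all real right-hand sides.

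**Lemma 4.** *For each $Z\in\mathcal Z$, the equation $QX-X^{-1}=Z$ has a unique solution $X\in\Omega$. It is holomorphic in $Z$ and real for real $Z$, and $|X|^{-1/(d+4)}X\in\Omega$.*

*Proof.* Let $X=X_1+iX_2\in\Omega$ be a solution. Write $X=P\operatorname{diag}(1+i\tan\theta_j)P^\top$, with $P$ real and $|\theta_j|<\pi/2$. Pairing the imaginary part of the equation with $X_2$ gives

$$\langle X_2,QX_2\rangle+\sum_j\sin^2\theta_j=\langle X_2,\operatorname{Im}Z\rangle\le\langle X_2,QX_2\rangle+\tfrac14\|\operatorname{Im}Z\|_*^2 .$$

Hence

$$\sum_j\sin^2\theta_j\le\tfrac14\|\operatorname{Im}Z\|_*^2<1.\tag{17}$$

It follows that $0,\theta_1,\dots,\theta_d$ lie in an interval $\mathcal I$ of length less than $\pi/2$.

The derivative of the map $X\mapsto QX-X^{-1}$ is $E\mapsto QE+X^{-1}EX^{-1}$. Pair it with $\bar E\ne0$, and put $E'=P^{-1}EP^{-\top}$. The result is

$$\langle\bar E,QE\rangle+\sum_{j,k}|E'_{jk}|^2\cos\theta_j\cos\theta_k\,e^{-i(\theta_j+\theta_k)} .$$

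The first term is positive, and all terms lie in a sector of opening less than $\pi$. The sum is therefore nonzero, and the derivative is invertible.

Now let $Z$ range over a compact subset of $\mathcal Z$. By (17), $\cos\theta_j\ge c$. The real part of the equation is

$$QX_1-P^{-\top}\operatorname{diag}(\cos^2\theta_j)P^{-1}=\operatorname{Re}Z .$$

Pairing with $X_1=PP^\top$ gives $\langle X_1,QX_1\rangle\le d+\langle X_1,\operatorname{Re}Z\rangle$, so $X_1$ is bounded. The same equation then bounds $X_1^{-1}$, and $X_2$ is bounded because the $\tan\theta_j$ are.

The map is thus a proper local homeomorphism over the connected set $\mathcal Z$, so the number of solutions is constant. For real $Z$, (17) forces $X$ to be real. The solutions are then the critical points of $\frac12\langle X,QX\rangle-\log|X|-\langle Z,X\rangle$. This function is strictly convex and coercive, so it has exactly one. Existence, uniqueness and holomorphy follow.

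Finally, $\operatorname{Im}\log|X|=\sum_j\theta_j$. Multiplication by $|X|^{-1/(d+4)}$ subtracts $\sum_j\theta_j/(d+4)\in\mathcal I$ from each angle. The new angles lie in $(-\pi/2,\pi/2)$, which proves the last claim. ∎

### D.2 Proof of Theorem 3

Let $F_n(A)=F(b^2A)$ and $c_0=\lim(2nb^{d+4}/a)^{1/2}$. By Lemma 1(b), $\widehat Q\xrightarrow{p}Q$ and, locally uniformly on $\Omega$,

$$F_n(A)\xrightarrow{p}F_\infty(A)=QX-X^{-1},\qquad X=c_0|A|^{1/4}A .$$

In particular, $F(H_{\rm p})$ and $\sigma$ are $O_p(1)$.

With $X(Z)$ from Lemma 4, put $A(Z)=|X(Z)/c_0|^{-1/(d+4)}X(Z)/c_0$. This maps $\mathcal Z$ holomorphically into $\Omega$, and it is the inverse of $F_\infty$ on real matrices. By analytic continuation, $F_\infty(A(Z))=Z$ throughout $\mathcal Z$. Hence $F_\infty'(A(Z))$ is invertible.

Let $Z$ range over a compact subset of $\mathcal Z$, and consider

$$A\mapsto A-F_\infty'(A(Z))^{-1}\{F_n(A)-Z\}.$$

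W.p.a.1, simultaneously for all such $Z$, this is a contraction of a ball of small fixed radius around $A(Z)$. So $F_n(A)=Z$ has a unique solution $A_n(Z)$ in that ball. The derivative $F_n'$ is invertible there, and $A_n$ is holomorphic and bounded.

For $A$ in a compact set of real positive definite matrices, $A(F_n(A))\xrightarrow{p}A$ uniformly. Taking the compact set of $Z$ large enough, we therefore have $A_n(F_n(A))=A$ w.p.a.1. Apply this to $b^{-2}H_{\rm p}$ and to $b^{-2}\widehat H$, which is an interior minimizer by Lemma 1(b). We get

$$b^2A_n(F(H_{\rm p}))=H_{\rm p},\qquad b^2A_n(0)=\widehat H .$$

If $\sigma=0$, these give $H_{\rm p}=\widehat H$. Otherwise, work on $\sigma\le L$ and choose $\varrho<1$ larger than both $\tanh(\pi L/8)$ and $1/(1+\varepsilon)$. Put

$$Z(\zeta)=\Big(1-\frac8{\pi\sigma}\operatorname{artanh}\zeta\Big)F(H_{\rm p}).$$

For $|\zeta|\le\varrho$, we have $|\operatorname{Im}\operatorname{artanh}\zeta|\le\arctan\varrho<\pi/4$. Also $\|F(H_{\rm p})\|_*/\sigma=1+o_p(1)$. So w.p.a.1, $Z(\zeta)$ stays in a fixed compact subset of $\mathcal Z$.

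The function $H(\zeta)=b^2A_n(Z(\zeta))$ is then holomorphic and bounded by $Cb^2$ on $|\zeta|\le\varrho$. It satisfies $H(0)=H_{\rm p}$ and $H(\zeta_*)=\widehat H$. Matching powers of $\zeta$ in $F(H(\zeta))=Z(\zeta)$ shows that its Taylor coefficients obey (6). Cauchy's estimate gives $\|H_k\|\le Cb^2\varrho^{-k}$, and therefore

$$\|\widehat H_m-\widehat H\|\le Cb^2(\zeta_*/\varrho)^{m+1}\qquad\text{for all }m .$$

Since $\zeta_*/\varrho$ is bounded away from one and is at most $(1+\varepsilon)\zeta_*$, all the assertions follow. ∎
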